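# NEAR-OPTIMALITY OF THE GITTINS INDEX FOR ARM-ACQUIRING BANDITS ON A ROUGH GAUSSIAN SURFACE

Claude

*Autonomous unpublished manuscript*

We study the allocation of effort between dependent projects which keep arriving. Their unknown mean rewards, observed with normal errors, are the values on a $d$-dimensional cube of a centred stationary Gaussian field of Matérn type with smoothness $\nu<1$. For every arrival stream independent of the field and the errors, an expression (3) gives the least possible discounted loss, and the Gittins index policy attains it. Both statements hold up to an additive term of order $1-\beta$ and a factor polynomial in $\log(1/(1-\beta))$, where $\beta$ is the discount factor. If $\nu>1$ and $d\ge2$, the index policy can miss the optimum by a power of $1/(1-\beta)$.

*AMS subject classifications.* 62L05, 60G15, 90C40.
*Key words and phrases.* Multiarmed bandit, allocation index, dependent arms, Gaussian field.

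**1. Introduction.** In an open bandit problem one works on a single project at a time, rewards are discounted, and new projects join those already available. Whittle (1981), following Nash (1973), proved that an index policy is optimal and found an expression for its reward. His theorem assumes that the projects are independent, and that they arrive in independent, identically distributed bundles. Later work, such as that of Weiss (1988) and Lai and Ying (1988), retains independence and a time-homogeneous arrival mechanism.

The applications Whittle had in mind were the screening of compounds and of crop varieties, where new projects are variants of old ones. But a variant resembles its relatives, so that a trial of one is informative about the others. Moreover, variants tend to appear in the order in which technique permits them to be made. Both assumptions thus fail for reasons inherent in the applications.

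There is an obvious way to proceed nevertheless. One maintains the joint posterior distribution, computes the index of each project from its marginal distribution, and works on the project of greatest index. Edwards, Fearnhead and Glazebrook (2016) found this effective in simulations with correlated normal arms, and Xie et al. (2024) found the same for a related index in Bayesian optimization. We ask whether anything of the index theorem survives to explain this.

We take the mean rewards to be the values of a centred stationary Gaussian field on a cube, of Matérn type with smoothness $\nu<1$. The exponential covariance, in any dimension, is an example. The stream may be any that is independent of the field and the observation errors. Loss is measured against an observer who knows the field, so that minimising loss is the same as maximising reward. With $T=1/(1-\beta)$, we prove that

$$\text{loss of the index policy}\ \le\ C(\log eT)^C\,\{\text{least possible loss}+1/T\},$$

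where $C$ depends only on the law of the field. The comparison holds for each stream separately, even against policies which know the whole stream in advance. Both losses are given, to the same accuracy, by an expression (3) which involves no optimisation. Exact optimality is not claimed, and we have not tried to make $C$ small. Roughness is essential: the inequality is false for $\nu>1$ and $d\ge2$.

The closest earlier results give rates of growth for the closed problem, with the whole cube available from the start. Up to logarithms, the general upper bound is $T^{(\nu+d)/(2\nu+d)}$ (Srinivas et al. (2010), Vakili et al. (2021)). The order $T^{1/2}$ was obtained for sufficiently smooth fields by Scarlett (2018) and Iwazaki (2025), and for Brownian motion by Wang, Tan and Scarlett (2022). The first and last of these three papers also give lower bounds, in one dimension. In our setting there is no single rate to aim at, since the least loss varies with the stream from zero to powers of $T$ greater than $1/2$.

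Our upper bound uses the familiar method of counting nearly optimal regions (Kleinberg et al. (2008); for Brownian motion, Grill et al. (2018)). The main work lies in showing that the losses so counted are unavoidable, whatever the stream. The local step is the change of measure of Lai and Robbins (1985). To bring it to bear we rotate the fine structure of the field into independent copies of itself, a device borrowed from Gaussian concentration (Pisier (1986)), and follow the position of the best project.

**2. Formulation.** A project is a point of $X=[0,1)^d$. Work on project $x_t$ at time $t=0,1,\dots$ yields the observed reward $f(x_t)+\varepsilon_t$. The errors $\varepsilon_t$ are independent standard normal variables. The *response surface* $f$ is an independent continuous centred stationary Gaussian field on $\mathbb R^d$, whose spectral density $p$ satisfies

$$0<c_0\le p(\omega)(1+|\omega|)^{d+2\nu}\le C_0<\infty. \tag{1}$$

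Except in Theorem 4 we assume that $0<\nu<1$.

A *stream* is a sequence $A_0\subset A_1\subset\cdots$ of finite nonempty subsets of $X$, independent of $f$ and the errors. One must choose $x_t\in A_t$. Put $M_t=\max_{A_t}f$. The project attaining this maximum is the *leader*, ties being broken in a fixed order, and $M_t-f(x)$ is the *gap* of $x\in A_t$. The loss of a policy is

$$L=E\sum_{t\ge0}\beta^t\{M_t-f(x_t)\},\qquad 0<\beta<1. \tag{2}$$

Let $L^*$ be the infimum of $L$ over all policies, including those which know the stream in advance. By conditioning, we may take the stream to be deterministic in proving Theorems 1 and 2.

The letter $\Delta$ always denotes an integer power of two. Call a time $t$ *$\Delta$-contested* if some project of $A_t$ has gap in $[\Delta,2\Delta)$. The times at which $\lfloor M_t/\Delta\rfloor$ takes a given value form an interval, which we call a *band*. From each band select the first $n_\Delta=\lceil\Delta^{-2}\rceil$ of its $\Delta$-contested times, or all of them if there are fewer. Let $S_\Delta$ be the set of times selected, and define

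$$\Gamma=\sum_\Delta\Gamma_\Delta,\qquad \Gamma_\Delta=\Delta\,E\sum_{t\in S_\Delta}\beta^t. \tag{3}$$

In effect, each advance of $\Delta$ in the best available value raises a new question, which takes $\Delta^{-2}$ trials to settle.

An isolated project whose mean has distribution $N(\mu,s^2)$ has index $\mu+\gamma(s)$ (Gittins (1979)), where

$$\gamma(s)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}\beta^t\vartheta}{E\sum_{t<\tau}\beta^t}.$$

Here $\vartheta\sim N(0,s^2)$, and $\tau$ is a stopping time for observations of $\vartheta$ with standard normal errors. Given the history before time $t$, the field $f$ is Gaussian, with mean $\mu_t(x)$ and standard deviation $s_t(x)$, say. The *Gittins index policy* maximises $\mu_t(x)+\gamma(s_t(x))$ over $A_t$. It makes no use of the law of the stream. We write $G_t$ for the maximal index and $L_G$ for the loss of this policy.

Put

$$T=(1-\beta)^{-1},\qquad \ell=\log eT,\qquad N=\lceil T^2\rceil,\qquad z=z_0\ell^{1/2}.$$

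Positive constants $C,c$ depend only on $p$ and may change from line to line. An event is *negligible* if, for large $T$, its probability is at most $T^Ce^{-cz^2}$, with $C,c$ independent of $z_0$. We fix $z_0\ge2$ so large that every bound of this form below is less than $T^{-10}$.

The oscillation $\Omega$ of $f$ on $X$ has finite second moment. Gaps are at most $\Omega$, and the $\Delta$ for which a given time is contested sum to at most $2\Omega$. Hence $L$ and $\Gamma$ are at most $CT$. Each changes by at most $C/T$ if we ignore times $t>N$, scales $\Delta<T^{-2}$ and the corresponding gaps, or an event of probability $O(T^{-10})$. Theorems 1–3 are thus trivial for bounded $T$. We assume from now on that $T$, and so $z$, is large.

**3. The response surface.** Write $\|\cdot\|$ for standard deviation. By (1), $\|f(x)-f(y)\|\le C|x-y|^\nu$. Given $\Sigma>0$, we split $f$ into independent stationary parts, $f=g+r$. If $\Sigma\le1$, then $g$ carries the frequencies $|\omega|<\lambda=\Sigma^{-1/\nu}$. If $\Sigma>1$, then $g=0$ and $\lambda=0$. For $x,y\in X$,

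$$\|g(x)-g(y)\|\le C\lambda^{1-\nu}|x-y|,\quad \|r(x)\|\le C\Sigma,\quad \|r(x)-r(y)\|\ge c\min(|x-y|^\nu,\Sigma). \tag{4}$$

These follow by integrating (1). For the last, one keeps only the frequencies above $\max(\lambda,1,|x-y|^{-1})$.

A *cell* is a half-open dyadic subcube $q$ of $X$, and $q^+$ is the concentric cube of three times the side.

LEMMA 1. *Let $\xi$ be a continuous centred Gaussian field with $\|\xi(x)-\xi(y)\|\le C|x-y|^\nu$. Outside a negligible event, for all $x,y\in X$,*

$$|\xi(x)|\le\tfrac12z\|\xi(x)\|+T^{-3},\qquad |\xi(x)-\xi(y)|\le z\|\xi(x)-\xi(y)\|+T^{-3}.$$

PROOF. Take cells of side $h$, with $h^\nu$ of order $T^{-4}$. At their corners the inequalities hold without the last terms, by a union bound. By the Dudley and Borell–TIS inequalities (Adler and Taylor (2007)), outside a negligible event $\xi$ oscillates by at most $CzT^{-4}$ on each cell. The standard deviations vary by at most $CT^{-4}$ there. □

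The lemma applies conditionally to $f-\mu_t$, since conditioning reduces covariance. Also $s_t(x)^2\ge v/(1+tv)$, where $v$ is the prior variance. Indeed, if $f$ is written as a linear function of a standard normal sequence, then $t$ observations add an operator of norm at most $tv$ to the precision of that sequence. So $s_t\ge c/T$ for $t\le N$, and outside a negligible event

$$|f(x)-\mu_t(x)|\le z\,s_t(x)\qquad(x\in X,\ t\le N). \tag{5}$$

We shall perturb $f$ by bumps. By translating and scaling a fixed smooth function, define $\psi_q$ with values in $[0,1]$, equal to one on $q$ and zero outside $q^+$. The squared Cameron–Martin norm $\|b\|_{\mathcal H}^2$ of a function $b$ is a constant times $\int|\hat b|^2/p$. For cells of a common side $h$,

$$\Big\|\sum_qa_q\psi_q\Big\|_{\mathcal H}^2\le Ch^{-2\nu}\sum_qa_q^2. \tag{6}$$

This holds because the Fourier transform of the sum is $h^d\hat\psi(h\omega)P(h\omega)$, where $\hat\psi$ decreases rapidly and $P$ is periodic with mean square $\sum a_q^2$.

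The Cameron–Martin theorem (Bogachev (1998)) states that, for $F\ge0$,

$$EF(f)=E[F(f+b)\exp(-W_b-\tfrac12\|b\|_{\mathcal H}^2)].$$

Here $W_b$ is a function of $f$, linear in $b$, with distribution $N(0,\|b\|_{\mathcal H}^2)$. So if $\|b\|_{\mathcal H}\le1/z$, then

$$E[F(f+b);\,|W_b|\le1]\le e^2EF(f),\qquad P(|W_b|>1)\le2e^{-z^2/2}. \tag{7}$$

The next lemma is an isolation argument, of the kind used in smoothed analysis (Beier and Vöcking (2006)).

LEMMA 2. *Outside a negligible event, for all $t\le N$, all $\delta\ge T^{-3}$ and all dyadic $h\le1$, the projects of $A_t$ with gap at most $\delta$ lie in at most $Cz^2(1+z\delta h^{-\nu})^{d/\nu}$ cells of side $h$.*

PROOF. Fix $t$ and a dyadic side $H\in[T^{-3/\nu},1]$. Divide the cells of side $H$ into $3^d$ classes, within each of which the $q^+$ are disjoint, and consider one class. Let $\xi_q$ be independent standard normal variables, and put $\sigma=c_1H^\nu$. By (6), if $c_1$ is small then the covariance of $f$ dominates that of $\sigma\sum\xi_q\psi_q$. So on $A_t$ we may represent $f$ as this sum plus an independent remainder, on which we condition. The maximum of $f$ on a nonempty set $A_t\cap q$ is then $b_q+\sigma\xi_q$, with $b_q$ fixed.

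Fix a level $y$. Let $\pi_q$ be the probability that $|\xi_q|\le z$ and $b_q+\sigma\xi_q\in[y-2\sigma/z,y]$, and let $J$ count the cells for which this happens. Let $\pi_q'$ be the probability that $b_q+\sigma\xi_q>y$. Shifting $\xi_q$ by $2/z$ shows that $\pi_q\le e^3\pi_q'$. Hence

$$E[(1+e^{-3})^J;\,M_t\le y]\le\prod_q(1-\pi_q'+e^{-3}\pi_q)\le1,$$

and so $P(J\ge z^2,M_t\le y)\le e^{-cz^2}$.

Outside a negligible event all $|\xi_q|\le z$ and $|M_t|\le Cz$. Take a union bound over the multiples $y$ of $\sigma/z$ in this range, and use the least one not below $M_t$. It follows that, outside a negligible event and for all $t$ and $H$, at most $3^dz^2$ cells of side $H$ contain a project with gap at most $c_1H^\nu/z$.

Now take the least dyadic $H\ge h$ with $c_1H^\nu/z\ge\delta$. The required number of cells is at most $3^dz^2(H/h)^d$. This is trivially true also if $H>1$. □

**4. The loss of the Gittins index policy.** We need only two properties of the index. They are crude, nonasymptotic forms of the expansion of Chang and Lai (1987).

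LEMMA 3. *For $0<s\le\|f(0)\|$,*

$$0\le\gamma(s)\le s(2\ell)^{1/2},\qquad \exp\{-\gamma(s)^2/2s^2\}\le C\ell^{5/2}/(s^2T). \tag{8}$$

PROOF. The choice $\tau=1$ gives $\gamma\ge0$. With $y=s(2\ell)^{1/2}$, every $\tau$ satisfies

$$E\sum_{t<\tau}\beta^t(\vartheta-y)\le-y+TE(\vartheta-y)^+\le-y+Tse^{-\ell}<0,$$

so $\gamma\le y$.

Put $n=\lceil\ell/s^2\rceil\le C\ell/s^2$. If $n>T/2$, the last assertion is trivial. Otherwise $\beta^n\ge\frac12$. Consider the rule which takes $n$ observations and then continues for ever if the posterior mean $\mu$ exceeds $\gamma$, stopping if it does not. By the definition of $\gamma$,

$$\tfrac12T\,E(\mu-\gamma)^+\le n\gamma.$$

The variance $\tilde s^2$ of $\mu$ is at least $s^2\ell/(\ell+1)$, so $u=\gamma/\tilde s$ satisfies $u^2\le\gamma^2/s^2+2$. Since $E(\mu-\gamma)^+\ge c\tilde s(1+u)^{-2}e^{-u^2/2}$, the assertion follows. □

THEOREM 1. *If $\nu<1$, then $L_G\le C\ell^C(\Gamma+1/T)$ for every stream.*

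PROOF. Let $\mathcal E$ be the event that (5), Lemma 2, and Lemma 1 for $f$ all hold. Consider $t\le N$, and write $s=s_t(x_t)$. On $\mathcal E$ we have $f(x_t)\ge G_t-2zs$. Put $Y_t=M_t-G_t$ if $\mathcal E$ holds and $M_t-G_t>8zs$, and put $Y_t=0$ otherwise. On $\mathcal E$, the gap of $x_t$ is then at most $10zs$ or at most $2Y_t$. We treat these two sources of loss in turn.

(i) *Trials of uncertain projects.* Fix $\Delta\ge T^{-2}$ and a band. Consider the trials in that band with gap in $[\Delta,2\Delta)$ and $s\ge\Delta/10z$. If there are any, then $\Delta\le Cz$.

Take cells of the largest side $h$ for which $\|f(x)-f(y)\|\le\Delta/20z$ within each cell. Then $h^\nu\ge c\Delta/z$. All the projects concerned have gap at most $3\Delta$ at the last time $t\le N$ of the band. By Lemma 2 they occupy at most $z^C$ cells.

After $k$ trials in a cell, $s_t\le\Delta/20z+k^{-1/2}$ throughout it. For $s_t$ depends only on the points tried, and, with these regarded as fixed, the average of the $k$ observations achieves this accuracy. So the trials in question number at most $z^Cn_\Delta$.

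All of them occur at $\Delta$-contested times. Since $\beta^t$ decreases, their discounted number is at most $z^C$ times that of the selected times in the band. Summing over bands and scales, we find that this source contributes at most $z^C\Gamma$.

(ii) *Undervaluation of the leader.* Write $P_t,E_t$ for conditioning on the history before $t$. We shall show that, whenever $P_t(\mathcal E)\ge\frac34$,

$$E_tY_t\le z^C\sum_\Delta\min\{\Delta,(\Delta T)^{-1}\}\,P_t(t\text{ is }\Delta\text{-contested}). \tag{9}$$

The other histories have probability $O(T^{-10})$ and can be ignored.

Let $x^*$ be the leader, and let $B_\sigma$ be the event that $Y_t>0$ and $s_t(x^*)\in[\sigma,2\sigma)$, where $\sigma$ is a power of two. Since $G_t\ge\mu_t(x^*)$, (5) gives $Y_t<2z\sigma$ on $B_\sigma$. Hence $\sigma>4s$ there.

Let $w$ be a conditional $0.9$-quantile of $Y_t$. Then $E_tY_t\ge w/10$, so values $Y_t\le w/20$ account for at most half of $E_tY_t$. Therefore

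$$E_tY_t\le\sum_\sigma4z\sigma P_t(B_\sigma), \tag{10}$$

where the sum is over $\sigma>\max(4s,w/40z)$.

Fix such a $\sigma$. We may suppose that $c/T\le\sigma\le C$. Take cells of side $h$, with $h^\nu$ of order $\sigma/z^2$, so small that on $\mathcal E$ the oscillation of $f$ on a cell is at most $\sigma/z$. In each cell containing available projects with $s_t\in[\sigma,2\sigma)$, pick one such project $y$, and put

$$u(y)=\{G_t-\mu_t(y)\}/s_t(y)\ \ge\ \gamma(s_t(y))/s_t(y).$$

Call $y$ a *candidate* if $u(y)\le z+1$. The candidates are determined by the history.

On $B_\sigma$, the project $y$ picked in the cell of $x^*$ has $f(y)\ge G_t-\sigma/z$. Thus

$$\{f(y)-\mu_t(y)\}/s_t(y)\ge u(y)-1/z,$$

and $y$ is a candidate by (5). For a given candidate this inequality has conditional probability at most $Ce^{-u(y)^2/2}$. So, if there are $K$ candidates, (8) gives

$$P_t(B_\sigma)\le Kz^C\min\{1,(\sigma^2T)^{-1}\}. \tag{11}$$

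Suppose that $K\ge1$, and fix a candidate $y_0$. The conditional standard deviation of $f(y_0)-f(x_t)$ is at least $3\sigma/4$. Hence, with conditional probability at least $1-0.25-0.1-0.11>\frac12$, we have simultaneously

$$\mathcal E,\qquad Y_t\le w,\qquad |f(y_0)-f(x_t)|\ge\sigma/10.$$

When these hold, $M_t\le G_t+40z\sigma$, so by (5) the project $x_t$ and all candidates have gaps at most $46z\sigma$. This has two consequences. First, $K\le z^C$ by Lemma 2. Second, one of $y_0,x_t$ has gap at least $\sigma/10$, so $t$ is $\Delta$-contested for some $\Delta\in(\sigma/20,46z\sigma]$. Thus in all cases

$$K\le z^C\sum_{\sigma/20<\Delta\le46z\sigma}P_t(t\text{ is }\Delta\text{-contested}).$$

With (10) and (11), this proves (9).

Finally, let $t_1<t_2<\cdots$ be the $\Delta$-contested times of a band, and put $n=n_\Delta$. Since $t_{j+n}\ge t_j+n$,

$$\sum_j\beta^{t_j}\le(1-\beta^n)^{-1}\sum_{j\le n}\beta^{t_j}\le(1+T\Delta^2)\sum_{j\le n}\beta^{t_j}.$$

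Also $\min\{\Delta,(\Delta T)^{-1}\}(1+T\Delta^2)\le2\Delta$. So by (9) the second source also contributes at most $z^C\Gamma$. □

**5. The loss of an arbitrary policy.** Fix a policy, a horizon $n\le N$ and a scale $\Delta\in[T^{-2},z^2]$. Until the last step of this section only times $t\le n$ are counted. Let $L^{(n)}$ be the expected undiscounted loss over these times.

Put $a=2+4\nu/(1-\nu)$ and $\Sigma=z^a\Delta$. Let $m$ be the least power of two with $m^{1-\nu}\ge z^{a+9}$, and let $H$ be the greatest power of two with $H^\nu\le\Delta/z^5$. Set

$$h=H/m,\qquad \eta=26z^2\Sigma/m.$$

We write $Q$ for cells of side $H$, and $q$ for cells of side $h$. The definitions give

$$m\le z^C,\qquad z^{-C}\Delta\le\eta\le z^{-6}\Delta,\qquad \eta^{-2}\ge n_\Delta,\qquad \eta h^{-\nu}\le Cz^{-2}. \tag{12}$$

It is here that $\nu<1$ matters. Dividing a motion into $m$ steps reduces changes of value by the factor $m$, but reduces the standard deviation across a step only by $m^\nu$.

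Leaders and gaps can be defined for any function $\phi$ in place of $f$. Let $D_q(\phi)$ be the number of times at which $q$ contains an available project of gap at most $\eta$ while the leader is outside $q^+$. Call $q$ *fresh* for $\phi$ if the leader lies in $q^+$ at no more than $\eta^{-2}$ times. Put $\Psi_q(\phi)=\min\{D_q(\phi),\eta^{-2}\}$ if $q$ is fresh, and $\Psi_q(\phi)=0$ otherwise. Freshness is needed because a cell which has long held the leader can be learned at no cost.

LEMMA 4. $\ \eta\,E\sum_q\Psi_q(f)\le CL^{(n)}+T^{-10}$.

PROOF. Let $L_q(\phi)$ be the expected loss of the policy when the surface is $\phi$, counting only times at which the project tried or the leader lies in $q^+$. Then $E\sum_qL_q(f)\le2\cdot3^dL^{(n)}$. Put $\phi^-=\phi-\eta\psi_q$ and $\phi^+=\phi+3\eta\psi_q$. We claim that

$$L_q(\phi^-)+L_q(\phi^+)\ge c\eta\Psi_q(\phi). \tag{13}$$

We may assume that $q$ is fresh for $\phi$ and that $L_q(\phi^-)\le1/\eta$. Let $P^\pm$ be the laws of the history under $\phi^\pm$. Whenever the $\phi$-leader is outside $q^+$, a project $x$ has $\phi^-$-gap at least $\eta\psi_q(x)$. So the Kullback–Leibler divergence satisfies

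$$\mathrm{KL}(P^-,P^+)=8\eta^2E^-\sum_t\psi_q(x_t)^2\le8+8\eta L_q(\phi^-)\le16.$$

The Bretagnolle–Huber inequality now gives $P^-(B)+P^+(B^c)\ge\frac12e^{-16}$ for every event $B$. (See Lattimore and Szepesvári (2020), Lemma 15.1 and Theorem 14.2.)

At a time counted by $D_q(\phi)$, take $B=\{\psi_q(x_t)>\frac13\}$. On $B$ the project $x_t$ lies in $q^+$ and has $\phi^-$-gap at least $\eta/3$. On $B^c$ its $\phi^+$-gap is at least $\eta$, and the $\phi^+$-leader lies in $q^+$. Summing over these times proves (13).

By (6) and (12), $\|3\eta\psi_q\|_{\mathcal H}\le1/z$. Put $\phi=f$ in (13), take expectations on the event $|W_{3\eta\psi_q}|\le1$, and apply (7). Sum over $q$. The excluded events contribute at most $T^Ce^{-z^2/2}$ in all. □

Split $f=g+r$ as in (4), and let $r',r''$ be independent copies of $r$. Let $\mathcal F$ be the family of fields

$$f'_\theta=g+r\cos\theta+r'\sin\theta,\qquad f''_\theta=g+r\cos\theta+r''\sin\theta,$$

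where $\theta$ is a multiple of $2\pi/m$. These form two circles through $f$, and each member has the same law as $f$.

Let $\mathcal G$ be the event that Lemma 1 holds for $g,r,r',r''$. On $\mathcal G$ the last three are bounded by $z^2\Sigma$ on $X$. Neighbouring members of $\mathcal F$ therefore differ by at most $\eta/2$. Every $\phi\in\mathcal F$ satisfies

$$|\phi(x)-\phi(y)|\le Cz|x-y|^\nu+3T^{-3}. \tag{14}$$

Call $Q$ *pivotal at $t$* if it contains the leader at time $t$ for some member of $\mathcal F$, while for another member the leader never lies in $Q^+$. Let $P_Q$ be the number of times at which $Q$ is pivotal.

LEMMA 5. *On $\mathcal G$,*

$$\min(P_Q,\eta^{-2})\le2m\sum_{\phi\in\mathcal F}\sum_{q\subset Q^+}\Psi_q(\phi).$$

PROOF. We may suppose that the leader for some $\phi_0\in\mathcal F$ never lies in $Q^+$. Join $\phi_0$ to any member of $\mathcal F$ by a path $\phi_0,\dots,\phi_k$ of neighbours, without repetition and with $k\le m$. Let $R_j$ be $Q$ enlarged on every side by $(k-j)h$. Then $R_0\subset Q^+$ and $R_k=Q$, and $q\subset R_{j+1}$ implies $q^+\subset R_j$. Let $\Lambda_j$ be the number of times at which the $\phi_j$-leader lies in $R_j$, so that $\Lambda_0=0$.

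Suppose that $\Lambda_j\le\eta^{-2}$. Every $q\subset R_{j+1}$ is then fresh for $\phi_j$. Consider a time counted by $\Lambda_{j+1}$ but not by $\Lambda_j$. The $\phi_{j+1}$-leader lies in some such $q$ and has $\phi_j$-gap at most $\eta$, while the $\phi_j$-leader is outside $q^+$. So this time is counted by $D_q(\phi_j)$. Hence

$$\min(\Lambda_{j+1},\eta^{-2})\le\min(\Lambda_j,\eta^{-2})+\sum_{q\subset Q^+}\Psi_q(\phi_j).$$

This inequality is trivial if $\Lambda_j>\eta^{-2}$. Sum it over $j$, and then over the at most $2m$ choices of $\phi_k$. □

LEMMA 6. *For each $t\le n$,*

$$P(\mathcal G,\ t\in S_\Delta,\ \text{some cell is pivotal at }t)\ge0.09\,P(t\in S_\Delta)-CT^{-10}.$$

PROOF. We begin with a remark. For two points $x,y$, put $\rho=\|r(x)-r(y)\|$ and write

$$f'_\theta(x)-f'_\theta(y)=a_0+a_1\cos\theta+a_2\sin\theta.$$

Suppose that $\rho\ge T^{-3}$, so that $|a_1|\le2z\rho$ on $\mathcal G$. Given $g,r$, the event $|a_2|\ge\rho$ has probability greater than $0.3$. It implies that $(a_1^2+a_2^2)^{1/2}-|a_1|\ge\rho/5z$. As $\theta$ runs over the multiples of $2\pi/m$, the difference then moves at least $\rho/5z-\eta$ in each direction from its value $f(x)-f(y)$ at $\theta=0$. The same remark applies to $f''_\theta$.

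We reveal $(g,r)$, $r'$ and $r''$ in turn, at each stage discarding the negligible event that Lemma 1 fails. Suppose that $t\in S_\Delta$, an event determined by $f$. Let $x$ be the leader, and let $y$ be a project with gap in $[\Delta,2\Delta)$.

We first show that, with conditional probability at least $0.3$, some $\theta$ gives

$$f'_\theta(y)-f'_\theta(x)\ge\Delta/2. \tag{15}$$

If $|x-y|^\nu\le z^2\Delta$, then (4) and the choice of $a$ give $\|g(x)-g(y)\|\le C\Delta/z^2$. So $|a_0|\le\Delta/4$. Since $a_0+a_1\ge\Delta$, (15) holds at $\theta=\pi$. If instead $|x-y|^\nu>z^2\Delta$, then $\rho\ge cz^2\Delta$ by (4), and the remark gives (15).

Take the first such $\theta$, and let $x'$ be the $f'_\theta$-leader at time $t$. Then

$$f'_\theta(x')-f'_\theta(x)\ge\Delta/2. \tag{16}$$

By (14), $|x-x'|^\nu\ge c\Delta/z$, so $\|r(x)-r(x')\|\ge c\Delta/z$ by (4). Now $f(x)\ge f(x')$, and the pair $x,x'$ is independent of $r''$. By the remark and (12), with conditional probability at least $0.3$ some $\theta'$ gives

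$$f''_{\theta'}(x)-f''_{\theta'}(x')\ge\Delta/z^3. \tag{17}$$

Let $Q_1,Q_2$ be the cells of $x,x'$. By (14), every member of $\mathcal F$ oscillates by less than $\Delta/2z^3$ on each of $Q_1^+\cap X$ and $Q_2^+\cap X$. So under $f'_\theta$ every project in $Q_2^+$ is better than every project in $Q_1^+$, by (16). Under $f''_{\theta'}$ the reverse holds, by (17).

Suppose that $Q_1^+$ receives its first project no earlier than $Q_2^+$ does. Then the $f'_\theta$-leader never lies in $Q_1^+$. Since $Q_1$ contains the $f$-leader at $t$, it is pivotal. In the contrary case the $f''_{\theta'}$-leader never lies in $Q_2^+$, and $Q_2$ is pivotal. □

THEOREM 2. *If $\nu<1$, then $\Gamma\le C\ell^C(L^*+1/T)$ for every stream.*

PROOF. On $\mathcal G$ every member of $\mathcal F$ is within $3z^2\Sigma$ of $f$. So if $Q$ is pivotal at $t$, then $M_t$ is within $7z^2\Sigma$ of the value of $f$ at the centre of $Q$. This confines $t$ to at most $z^C$ bands, each containing at most $n_\Delta\le\eta^{-2}$ times of $S_\Delta$. Thus $Q$ is pivotal at no more than $z^C\min(P_Q,\eta^{-2})$ times of $S_\Delta$.

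Sum over $Q$ and apply Lemmas 5 and 6. Since each member of $\mathcal F$ has the law of $f$, we obtain

$$E|S_\Delta\cap[0,n]|\le z^CE\sum_q\Psi_q(f)+CT^{-8}.$$

By Lemma 4 and (12),

$$\Delta\,E|S_\Delta\cap[0,n]|\le z^CL^{(n)}+T^{-7}.$$

Multiply by $(1-\beta)\beta^n$ and sum over $n$. This converts undiscounted sums into discounted ones, and the terms with $n>N$ on the left are exponentially small. Hence $\Gamma_\Delta\le z^CL+2T^{-7}$.

There are $O(\ell)$ scales in $[T^{-2},z^2]$. Smaller scales can be ignored, and larger ones are contested only on a negligible event. Since the policy was arbitrary, the theorem follows. □

**6. Near-optimality of the Gittins index policy.**

THEOREM 3. *Suppose that (1) holds with $0<\nu<1$. There is a constant $C$, depending only on $p$, such that for every $\beta\in(0,1)$ and every stream*

$$L_G\le C\ell^C(L^*+1/T).$$

*The ratio of any two of $L_G+1/T$, $L^*+1/T$ and $\Gamma+1/T$ is at most $C\ell^C$.*

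PROOF. Combine Theorems 1 and 2 with $L^*\le L_G$. □

Only (8) was used about the index. The theorem therefore holds also for the policy which maximises the upper confidence bound $\mu_t+(2\ell)^{1/2}s_t$.

On a differentiable surface, projects known to be inferior can reveal a gradient cheaply, and the index takes no account of this. Lattimore and Szepesvári (2017) found a similar defect of optimistic rules in linear bandits. It shows that some restriction on $\nu$ is necessary.

THEOREM 4. *Suppose that (1) holds with $\nu>1$ and $d\ge2$. For every large $T$ there is a stream of four projects, all available at time zero, for which $L^*\le CT^{1/2-c}$ and $L_G\ge cT^{1/2}/\ell^2$.*

PROOF. Let $o$ be the centre of $X$, and put $\delta=T^{-1/2}$ and $h=T^{-1/10}$. The projects are

$$u_\pm=o\pm\delta e_1,\qquad v_\pm=o+he_2\pm he_1.$$

Fix $0<\kappa<\min(1,\nu-1)$. By (1), $f$ has a nondegenerate normal mean-square gradient $\xi$ at $o$, and

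$$\|f(o+x)-f(o)-\xi\cdot x\|\le C|x|^{1+\kappa}.$$

Put $D=f(u_+)-f(u_-)$.

To bound $L^*$, first try each of $v_\pm$ exactly $\lceil T^{2/5}\rceil$ times. This costs at most $CT^{3/10}$. The difference of the two averages, multiplied by $\delta/h$, estimates $D$ with mean absolute error at most $C\delta h^\kappa$. Discard whichever of $u_\pm$ is estimated to be worse. This costs at most $CT\delta h^\kappa$.

On the other three projects use the standard upper confidence bound rule. Up to time $N$ it tries a project inferior by $y$ at most $C(1+\ell/y^2)$ times in expectation (Lattimore and Szepesvári (2020), proof of Theorem 7.1). Each of the five differences that can arise is normal with standard deviation of order $h$. For such a variable $Z$,

$$E\min(T|Z|,\ |Z|+\ell/|Z|)\le C\ell^2/h.$$

Hence $L^*\le CT^{1/2-\kappa/10}$.

We turn to the index policy. Put $\alpha=z^{-2}$, and let $F$ be the event that $\alpha\delta\le D\le2\alpha\delta$ and $f(v_\pm)\le f(u_+)-h$. The first condition has probability at least $c\alpha$. Given it, the pair $\{f(v_\pm)-f(u_+)\}/h$ converges in law to $(\xi_2,\xi_2)$ conditioned on $\xi_1=0$. So $P(F)\ge c\alpha$.

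Let $B$ be the event that $v_\pm$ are tried more than $K=2+32z^2/h^2$ times in all up to time $T$. We show that $P(F\cap B)\le T^{-1/9}$. Outside a negligible event (5) holds at the four projects, by a union bound. On $B$, one of $v_\pm$ is tried at a time $t$ when its posterior standard deviation is at most $h/4z$. On $F$ this forces $G_t\le f(u_+)-h/2$. Writing $s=s_t(u_+)$, we get

$$f(u_+)-\mu_t(u_+)\ge\gamma(s)+h/2.$$

By (5), $s\ge h/2z$, and then (8) gives $\gamma(s)\ge s(\log T)^{1/2}$.

The martingale $\mu_t(u_+)$, $t\le T$, completed by $f(u_+)$, has conditionally normal increments with predictable variances of fixed total. Embed it in a Brownian motion and reverse time. This represents $f(u_+)-\mu_t(u_+)$ as $V(s_t(u_+)^2)$, with $V$ a Brownian motion. Apply the reflection principle on dyadic ranges of $s$. The probability that $V(s^2)\ge s(\log T)^{1/2}$ for some $s\in[h/2z,C]$ is at most $C\ell T^{-1/8}$, which proves the claim. So the surfaces in $F$ with $P(B\mid f)\le0.1$ have probability at least $c\alpha$.

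Let $b$ be $\alpha$ times a fixed smooth function of compact support which equals $2(x-o)\cdot e_1$ near $o$. For a surface $f$ as just described, every project but $u_+$ has gap at least $\alpha\delta$. Under $f-b$, the project $u_+$ has gap at least $\alpha\delta$.

Stop the index policy at time $T$, or just before it exceeds $K$ trials of $v_\pm$ if that is earlier. The stopped histories under $f$ and $f-b$ have divergence at most $C\alpha^2(T\delta^2+Kh^2)\le C/z^2$. By Pinsker's inequality, the unstopped histories up to time $T$ are within $0.1+C/z$ in total variation. So the losses under $f$ and $f-b$ sum to at least $cT\alpha\delta$. Since $\|b\|_{\mathcal H}\le1/z$, (7) gives $L_G\ge c\alpha^2T\delta$. □

The case $\nu=1$, and the case $\nu>1$ in one dimension, are not settled here.

**7. An example.** For $\nu<1$, Theorem 3 reduces the evaluation of the least loss to a question about the running maximum $M_t$. Two general bounds are immediate.

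There are at most $2+\Omega/\Delta$ bands, and no time is $\Delta$-contested unless $\Omega\ge\Delta$. So the scales $\Delta>1$ contribute at most $C$ to $\Gamma$, while

$$\Gamma_\Delta\le\min(T\Delta,\,C\Delta^{-2})\qquad(\Delta\le1). \tag{18}$$

Thus $\Gamma\le CT^{2/3}$ for every stream, in every dimension.

Suppose next that the bundles added at times $t\ge1$ are independent and identically distributed, as in Whittle's model. By symmetry $P(M_t>M_{t-1})\le1/t$. Every band begins at time zero or at such a record, so

$$\Gamma_\Delta\le\Delta n_\Delta\Big(1+\sum_{t\ge1}\beta^t/t\Big)=\Delta n_\Delta\ell.$$

With (18), this gives $\Gamma\le C(T\ell)^{1/2}$.

A steadily advancing frontier is more costly than any homogeneous stream.

THEOREM 5. *Let $d=1$ and $\frac12<\nu<1$, and let the project $t/T$ arrive at each time $t<T$. Then $L^*$ and $L_G$ are both of order $T^{2\nu/(2\nu+1)}$ as $T\to\infty$, to within powers of $\ell$.*

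PROOF. By Theorem 3 it suffices to evaluate $\Gamma$. We work on the event that Lemmas 1 and 2 hold for $f$. Projects $k$ places apart then differ in value by at most $Cz(k/T)^\nu$. If $\Delta\ge T^{-1/2}$, neighbours differ by less than $\Delta$, so every time with $M_t\ge f(0)+\Delta$ is $\Delta$-contested. Let $\Delta_*$ be a power of two of order $T^{-\nu/(2\nu+1)}$.

With probability at least $c$, the running maximum rises by more than one before time $T$. It then crosses at least $c/\Delta_*$ bands at scale $\Delta_*$. Each of these lasts at least $cT(\Delta_*/z)^{1/\nu}\ge z^{-C}\Delta_*^{-2}$ steps. Hence $\Gamma\ge z^{-C}\Delta_*^{-2}$.

For the upper bound, the scales $\Delta\ge\Delta_*$ and $\Delta<T^{-1/2}$ together contribute at most $C\Delta_*^{-2}$, by (18). For an intermediate scale, let $h$ be the greatest power of two not exceeding $(T\Delta^2)^{-1}$. By Lemma 2, the projects which set records while $M_t$ is in a given interval of length $h^\nu$ occupy at most $z^C$ cells of side $h$. So all record-setting projects occupy at most $z^Ch^{-\nu}$ cells.

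Except in the first two bands, each time of $S_\Delta$ follows a record by fewer than $n_\Delta\le CTh$ steps. Therefore $|S_\Delta|\le z^CTh^{1-\nu}$, and this scale contributes at most

$$z^CT^\nu\Delta^{2\nu-1}\le z^C\Delta_*^{-2}.$$

There are $O(\ell)$ intermediate scales. □

Letting $\nu$ approach one, we see that the general exponent $2/3$ cannot be lowered uniformly in $\nu<1$.
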